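\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oa}{\mathbf{a}}
\newcommand{\ob}{\mathbf{b}}
\newcommand{\oc}{\mathbf{c}}
\newcommand{\om}{\mathbf{m}}

\title{Clean Qubits and the $aBc$ Problem:\\ A $\log n$ Threshold When Alice Acts Last}
\author{Claude}
\date{Autonomous unpublished manuscript}

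\begin{document}
\maketitle

\begin{abstract}
In the $aBc$ problem of Klauck and Lim, Alice and Charlie hold unit vectors $a,c\in\R^n$, Bob holds an orthogonal matrix $B$, and they must decide whether $a^TBc$ is $1$ or $-1$. The natural quantum protocol communicates $O(\log n)$ qubits and uses about $\log n$ clean qubits. The matrix version $ABC$ needs just one clean qubit. We prove that $aBc$ does not share this property, for two classes of interactive protocols. Our protocols start with $k$ clean qubits and arbitrarily many totally mixed ones, have no prior entanglement, and measure only at the end.

We show that:
\begin{enumerate}
\item Suppose that $a$ enters the quantum part of the protocol only through the final measurement. Bob and Charlie may exchange qubits over any number of rounds, and all three players may first talk classically. Then $aBc$ needs communication $\Omega\big((n/(2^k\log^2n))^{1/5}\big)$. Hence in this model polylogarithmic communication requires $\log n-O(\log\log n)$ clean qubits, while $\log n+O(1)$ suffice.
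\item If in addition Alice sends no classical bits and there are $r$ quantum steps, the bound is $\Omega\big(\sqrt{n/2^k}/((r+1)\log n)\big)$. For constant $k$ and $r$ this is within a factor $O(\log n)$ of the classical upper bound.
\item Suppose instead that all three players exchange qubits freely, with no classical phase and a fixed final measurement. If the unitaries of \emph{one} player are $\Lambda$-Lipschitz in that player's input, the communication is $\Omega\big((n/(2^k\Lambda^2\log^2n))^{1/6}\big)$.
\end{enumerate}
The main tool is a trace inequality for products of matrices that depend arbitrarily on the inputs of two players. The case in which all three players interact freely and none is Lipschitz remains open.
\end{abstract}

\section{Introduction}

How good must quantum storage be to give an exponential saving in communication? Klauck and Lim \cite{KLclean} studied this question in a communication version of the one-clean-qubit model \cite{KnL}, where all qubits but one start totally mixed. Their candidate for an exponential saving was the $ABC$ problem: three players hold $n\times n$ orthogonal matrices and must decide whether the product is $I$ or $-I$. One clean qubit and $O(\log n)$ communication suffice for it.

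In \cite{KLabc} they passed to the $aBc$ problem, in which the two outer matrices are replaced by unit vectors. Every protocol for $aBc$ solves $ABC$. They gave a classical protocol with communication $O(\sqrt n)$. They also proved a classical lower bound of $\Omega(n^{1/3})$ for protocols in which Bob and Charlie interact and Alice only decides at the end. Finally, they observed that $aBc$ has an $O(\log n)$ quantum protocol. That protocol uses about $\log n$ clean qubits.

We ask whether these clean qubits are needed, that is, whether the advantage of weak storage survives the step from matrices to vectors. We answer this in the quantum version of the model of \cite{KLabc}. Call a protocol \emph{Alice-last} if $a$ enters its quantum part only through the final measurement. Let such a protocol have communication $\ell$, $r$ quantum steps and $k$ clean qubits, and let Alice send $s$ classical bits. Our main result (Theorem \ref{main}) bounds the gap between its acceptance probabilities on random $1$-inputs and random $(-1)$-inputs by
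\begin{equation}\label{intro}
O\left((r+1)\,\ell\,\sqrt{s+1}\cdot\sqrt{\frac{2^k}{n}}\cdot\log n\right).
\end{equation}
Nothing is assumed about how the operations of Bob and Charlie, or the measurement of Alice, depend on their inputs. The private mixed memories may have any size. In fact $k$ can be any upper bound on the order-2 R\'enyi divergence of the initial state from the totally mixed state. For polylogarithmic communication, (\ref{intro}) is tight up to polylogarithmic factors when $16\ln n\le 2^k\le n$ (Theorem \ref{upper}).

Our second result (Theorem \ref{lip}) lets all three players exchange qubits freely, provided that one of them depends on the input in a Lipschitz way. We also obtain a search problem for two players for which a bound like (\ref{intro}) holds with no restriction on the order of moves or on the dependence on the inputs (Corollary \ref{two}).

Much has been learned since \cite{KLabc} about the \emph{classical} side of these questions. Ellis, Kindler, Lifshitz and Minzer \cite{EKLM} proved a mixing theorem of the kind conjectured in \cite{KLabc}, for sets of measure $e^{-\delta\sqrt n}$. Wang \cite{Wang} improved the bound of Klartag and Regev \cite{KR} for the vector in subspace problem to the optimal $\Omega(\sqrt n)$. One clean qubit is now known to give an exponential advantage for two players \cite{AGL} and in the number-on-forehead model \cite{WWY}.

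Less is known about what few clean qubits \emph{cannot} do. For one-way protocols between two players, \cite{KLclean} bounds the bias by the margin of the function, regardless of the communication. An argument of that kind cannot work here, because $aBc$ has an exact one-way protocol with one clean qubit and $O(n)$ communication (Section \ref{secupper}). For interactive protocols, the only earlier bounds we know of are those inherited from the standard quantum model \cite[Section 7]{KLclean}, and in that model $aBc$ is easy. The closest earlier result is in query complexity. Girish \cite{Girish} showed that Forrelation on $N$ bits needs $\tilde\Omega(N^{\delta/6})$ queries with $(1-\delta)\log N$ clean qubits, and her bound also grows like $2^{k/2}$. A query has degree one in the input. A communicating player can apply an arbitrary encoding of the input, and this is the difficulty we have to overcome.

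Our approach is as follows. On Gaussian space, multiplication by a coordinate is the sum of a derivative and its adjoint, and derivatives are small on functions of low degree. The states of a protocol need not have low degree, but they do have low Schmidt rank. We show that this is enough: for vectors of Schmidt rank $R$ there are substitute derivatives that behave as if the degree were $O(\log R)$ (Lemma \ref{lower}). We write the acceptance probability as a trace and open the trace at Alice's measurement. Then we move the substitute derivatives through the protocol one step at a time (Theorem \ref{trace}). This bounds the correlation between the output and $a^TBc$ on independent inputs. A self-reduction turns that bound into one for the promise problem.

Several ingredients have precedents. Cutting a trace in two places and using Hilbert--Schmidt norms is central in \cite{Girish}. Using low information to construct operators on one player's side goes back to \cite{KNTZ,JRS}. The proof of Lemma \ref{lower} uses the measurement that attains the quantum Fisher information \cite{BC}, and its statement resembles the row and column splitting in the noncommutative Khintchine inequality \cite{LPP}. Approximating a symmetrized protocol by a univariate polynomial is Razborov's method \cite{Razb}. Controlling a class closed under restrictions through one low Fourier level follows \cite{RT,CHLT}. A regularity assumption similar to that of Theorem \ref{lip} appears in work on position-based cryptography \cite{JKPP}. To our knowledge Lemma \ref{lower}, Theorem \ref{trace} and the resulting quantum lower bounds are new.

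\section{Preliminaries}

\subsection{Spheres, Groups and Gaussians}

$S^{n-1}$ is the unit sphere in $\R^n$ and $O_n$ is the orthogonal group. ``Uniform'' refers to the invariant probability measure. The standard Gaussian measure on $\R^d$ is $\gamma_d$.

\begin{fact}\label{polar}
Let $x\in\R^n$ and $G\in\R^{n\times n}$ have independent standard Gaussian entries. Then $a=x/|x|$ and $B=G(G^TG)^{-1/2}$ are uniform. Moreover $\E[x\,|\,a]=\sigma_na$ and $\E[G\,|\,B]=\sigma_n'B$ for numbers $\sigma_n,\sigma_n'\ge\sqrt{n/3}$.
\end{fact}
\begin{proof}
By invariance, $B$ is uniform and independent of $S=(G^TG)^{1/2}$, and $\E S$ is a multiple $\sigma_n'I$ of the identity. A random eigenvalue $z$ of $S$ has $\E z^2=n$ and $\E z^4=2n^2+n\le3n^2$. H\"older's inequality gives $\sigma_n'=\E z\ge(\E z^2)^{3/2}/(\E z^4)^{1/2}\ge\sqrt{n/3}$. The same argument works for $z=|x|$, where $\E z^4=n^2+2n$.
\end{proof}

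\begin{fact}\label{conc}
If $F:\R^n\to\R$ is $\sigma$-Lipschitz and $\gamma_n(X)=\alpha>0$, then $\E[F\,|\,X]\le\E F+\sigma\sqrt{2\ln(1/\alpha)}$.
\end{fact}
This follows by Jensen's inequality from Gaussian concentration in the form $\E e^{u(F-\E F)}\le e^{u^2\sigma^2/2}$, see \cite{Ledoux}.

\subsection{Matrices and R\'enyi Divergence}

For $N\times N$ matrices we write $\tau=\tr/N$ for the normalized trace, $\|X\|_2=\tau(X^*X)^{1/2}$, and $\|X\|$ for the operator norm. The norm $\|\cdot\|_2$ is unitarily invariant and multiplicative under tensor products, and $\|I\|_2=1$.

\begin{defn}[Purity]
The \emph{purity} of a density matrix $\rho$ of dimension $N$ is its order-2 R\'enyi divergence from the totally mixed state,
\[D_2(\rho\,\|\,I/N)=\log\big(N\tr\rho^2\big)=2\log\|N\rho\|_2.\]
\end{defn}
A state made of $k$ clean qubits and any number of totally mixed qubits has purity $k$.

\subsection{Information}

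$D(\cdot\|\cdot)$ is the Kullback--Leibler divergence and $I(\cdot:\cdot)$ is mutual information, both in nats. For a classical random vector $X$ and a quantum system $V$ we use the chain rule, the data processing inequality, and Holevo's bound $I(X:V)\le\ln\dim V$, see \cite{NC}. For classical distributions we use the variational inequality
\begin{equation}\label{dv}
\E_\mu F\le D(\mu\|\mu')+\ln\E_{\mu'}e^F.
\end{equation}

\subsection{Spherical Harmonics}

Let $n\ge3$. $S_d$ is the space of complex spherical harmonics of degree $d$, and $e_d$ is the projection of $e\in L^2(S^{n-1})$ onto $S_d$. We use three standard facts \cite{AH}. First, $\dim S_d$ is nondecreasing in $d$ and is at least $\binom nd$. Second, $S_d$ is irreducible under $O_n$. By Schur orthogonality, for $y,z\in S_d$ and uniform $B$ and $w$,
\begin{equation}\label{schur}
\E_B\big|\E_w[y(w)z(B^Tw)]\big|^2=\|y\|_{L^2}^2\|z\|_{L^2}^2/\dim S_d.
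\end{equation}
Third, there are polynomials $Z_d$ of degree $d$, bounded by $1$ on $[-1,1]$, with the following property (Funk--Hecke). If $(a,w)$ is a uniform pair of unit vectors with inner product $t$, then for all $e,F\in L^2(S^{n-1})$,
\begin{equation}\label{funk}
\E[e(a)F(w)]=\sum_{d\ge0}Z_d(t)\,\E_w[e_d(w)F_d(w)].
\end{equation}

\subsection{Polynomials}

A real polynomial $F$ of degree $D$ with $|F|\le1$ on $[-1,1]$ satisfies $|F'(t)|\le D/\sqrt{1-t^2}$ (Bernstein) and $|F'(t)|\le D^2$ (Markov) on that interval \cite{BE}.

\subsection{Protocols with Few Clean Qubits}

\begin{defn}[Protocol]\label{model}
A \emph{protocol} for Alice, Bob and Charlie uses public coins and has two phases.

The \emph{classical phase} is an ordinary number-in-hand blackboard protocol. The coins and its transcript select the quantum phase.

The \emph{quantum phase} uses private registers $\cA,\cB,\cC$ and a common register $\cQ$, of any finite size. Their total dimension is $N$. They start in a state $\rho=\rho_\cA\otimes\rho_\cB\otimes\rho_\cC\otimes\rho_\cQ$. In step $t$ one player applies a unitary to that player's own register and $q_t\ge1$ qubits of $\cQ$. At the end Alice performs a two-outcome measurement on $\cA\cQ$, whose accepting operator is $0\le M(a)\le I$. Each unitary, and the measurement, may depend on the input of the player who performs it. The state $\rho$, the order of the players, and the choice of qubits depend only on the coins and the transcript.

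The \emph{cost} is the length of the transcript plus $\sum_tq_t$. The \emph{purity} is that of $\rho$.
\end{defn}

Throughout, $\ell\ge1$, $r$, $s$ and $k$ are worst-case upper bounds on the cost, the number of quantum steps, the number of bits written by Alice, and the purity. We may take $r,s\le\ell$.

A message of $q$ qubits is sent by swapping it into $\cQ$ and out again. So the cost is at most twice the usual communication. As in \cite{KLclean}, there are no intermediate measurements and there is no prior entanglement, since either would supply clean qubits. Because nothing is measured early, no generality is lost by placing all classical messages first. Classical protocols are the case $r=k=0$.

\begin{defn}[Alice-last]
A protocol is \emph{Alice-last} if, given the coins and the transcript, Alice's unitaries do not depend on her input. Her classical messages and her final measurement may depend on it arbitrarily.
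\end{defn}

This class contains all classical protocols. It also contains all protocols in which Bob and Charlie exchange qubits and then send a quantum message to Alice, such as the $ABC$ protocol of \cite{KLclean} run in the order Charlie, Bob, Alice.

\begin{defn}[Plain and Lipschitz]
A protocol is \emph{plain} if it has no classical phase and ends with a projective measurement of $\cQ$ that does not depend on the inputs. A player is \emph{$\Lambda$-Lipschitz} if each of that player's unitaries satisfies $\|U(y)-U(y')\|\le\Lambda\|y-y'\|$ for all inputs $y,y'$. Here vectors carry the Euclidean norm and matrices the operator norm.
\end{defn}

\subsection{Measurability and Constants}

All functions are Borel measurable. A protocol that works on inputs rounded to finite precision is a special case, so the lower bounds apply to it. The letter $K$ denotes an absolute constant, which may change between occurrences. $\log$ is to base 2.

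\section{The Problem}

Alice receives $a\in S^{n-1}$, Bob receives $B\in O_n$, and Charlie receives $c\in S^{n-1}$, where $n\ge2$. They are promised that $a^TBc\in\{1,-1\}$ and must accept exactly when the value is $1$. Our lower bounds therefore also apply to approximating $a^TBc$ with any additive error below $1$.

For $t\in[-1,1]$ define the distribution $\mu_t$ as follows. Draw a uniform pair $(a,w)$ of unit vectors with inner product $t$. Draw $B$ uniformly and independently, and set $c=B^Tw$. Then $a^TBc=t$, and $B,c$ are independent and uniform.

Let $p(a,B,c)$ be the acceptance probability of a protocol $\cP$. Its \emph{profile} and its \emph{advantage} are
\[P(t)=\E_{\mu_t}\,p,\qquad\adv(\cP)=|P(1)-P(-1)|.\]
A protocol with error $1/3$ has advantage at least $1/3$. The \emph{linear coefficient} of $\cP$ is
\[\lambda(\cP)=n\,\E\big[a^TBc\cdot p(a,B,c)\big],\]
where now $a,B,c$ are independent and uniform. For example, $p=(1+a^TBc)/2$ has $\lambda=1/2$.

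\section{Notations}

\begin{center}
\begin{tabular}{|p{3cm}|p{10cm}|}
\hline
Notation & Meaning\\
\hline
$\ell,\ r,\ s,\ k$ & Cost, quantum steps, bits written by Alice, purity\\
$\cA,\cB,\cC,\cQ$ & The private registers and the common register\\
$\tau,\ \|\cdot\|_2$ & Normalized trace and the associated norm\\
$x,\ G,\ h$ & Independent Gaussians that define $a,B,c$ as in Fact \ref{polar}\\
$P,\ \adv,\ \lambda$ & Profile, advantage, linear coefficient\\
$\psi_t,\ \phi_t$ & The two halves of a product cut after letter $t$\\
$\ob_{ij},\ \oc_j$ & Lowering operators for $G_{ij}$ and $h_j$\\
\hline
\end{tabular}
\end{center}

\section{Upper Bounds}\label{secupper}

We first record what the lower bounds have to be compared with. Part 1 below is a form of the protocol noted in \cite{KLabc}. Part 2 uses Tsirelson's anticommuting observables \cite{Tsi}.

\begin{theorem}\label{upper}
The $aBc$ problem has the following one-way protocols, in the order Charlie, Bob, Alice. All can be made Alice-last.
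\begin{enumerate}
\item An exact protocol with $\lceil\log(n+1)\rceil+1$ clean qubits and cost $O(\log n)$. It can also be made plain, with all three players $3$-Lipschitz.
\item An exact protocol with one clean qubit and cost $O(n)$.
\item For every integer $k$ with $16\ln n\le2^k\le n$, a protocol with $k$ clean qubits, cost $O(k)$ and advantage $\Omega(\sqrt{2^k/n})$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the Hadamard test a control qubit is put in the state $\ket+$, the players apply controlled unitaries $U_C,U_B,U_A$ to a register in the state $\ket0$, and the control is measured. The outcome $\ket+$ has probability $(1+\mathrm{Re}\bra0U_AU_BU_C\ket0)/2$. Merging Alice's step into the measurement makes the test Alice-last.

1. Add a basis vector $\ket0$ to $\R^n$. Let $U_C$ be the reflection that exchanges $\ket0$ and $c$, define $U_A$ likewise from $a$, and let $U_B=1\oplus B$. The test accepts with probability $(1+a^TBc)/2$.

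2. Let $m=\lceil n/2\rceil$, and let $\Gamma_1,\ldots,\Gamma_{2m}$ be anticommuting Hermitian unitaries on $m$ qubits. Put $\Gamma(v)=\sum_{i\le n}v_i\Gamma_i$. Such a family is unique up to unitary equivalence. So for each $B$ there is a unitary $V$ with $V\Gamma(v)V^*=\Gamma(Bv)$ for all $v$. Charlie turns the one-clean-qubit state into $(I+\Gamma(c))/2^m$, which has the same spectrum. Bob applies $V$ and Alice measures $\Gamma(a)$. The outcome is $\pm1$ and has expectation $a^TBc$.

3. Let $q=2^{k-4}\ge\ln n$. With public uniform $R,S\in O_n$ the players pass to $Ra$, $RBS^T$, $Sc$. Let $a_0,c_0$ consist of the first $q$ coordinates of the two vectors, and let $B_0$ be the leading $q\times q$ block of the matrix. Then $\E[a_0^TB_0c_0]=(q/n)^2a^TBc$.

Concentration on the sphere and a union bound over a $1/4$-net of $S^{q-1}$ show that each of $a_0,B_0,c_0$ has norm at most $\nu=K\sqrt{q/n}$, except with probability $e^{-4q}\le n^{-4}$. A player whose norm is larger replaces the object by $0$. Each of the contractions $\ket{c_0}\!\bra0/\nu$, $B_0/\nu$, $\ket0\!\bra{a_0}/\nu$ is a block of a unitary that uses one more clean qubit. The Hadamard test for these unitaries uses $\log q+4=k$ clean qubits. Its advantage is at least $\nu^{-3}\big((q/n)^2-3n^{-4}\big)=\Omega(\sqrt{q/n})$.
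\end{proof}

\section{Lowering Operators and a Trace Inequality}

\subsection{Lowering Operators}

On $L^2(\gamma_d)$ we have $x_j=\partial_j+\partial_j^*$, and a unit vector $\chi$ of degree $D$ satisfies $\sum_j\|\partial_j\chi\|^2\le D$. The next lemma gives the same conclusion from low Schmidt rank.

Let $\mathcal K$ and $\mathcal H$ be Hilbert spaces and let $\cX=L^2(\gamma_d;\mathcal K)$. We view a vector $\chi\in\cX\otimes\mathcal H$ as a function $x\mapsto\chi(x)\in\mathcal K\otimes\mathcal H$. An operator on one tensor factor is extended by the identity on the others.

\begin{lem}\label{lower}
Let $\chi_1,\ldots,\chi_J\in\cX\otimes\mathcal H$ be unit vectors. Suppose that each has Schmidt rank at most $R$ and satisfies $\|\chi_m(x)\|^2\le\Delta$ for almost all $x$. Then there are an orthogonal projection $\Pi$ of $\cX$ onto a finite-dimensional space of bounded functions, and operators $\oa_j=\Pi\oa_j\Pi$ for $1\le j\le d$, such that
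\[\Pi\chi_m=\chi_m,\qquad\Pi x_j\Pi=\oa_j+\oa_j^*,\qquad\sum_{m=1}^J\sum_{j=1}^d\|\oa_j\chi_m\|^2\le\frac J2\ln(JR\Delta).\]
\end{lem}
\begin{proof}
Consider the unit vector $\Psi=J^{-1/2}\sum_m\chi_m\otimes\ket m$, with the new register added to $\mathcal H$. Its Schmidt decomposition
\[\Psi=\sum_\alpha\sqrt{\nu_\alpha}\,u_\alpha\otimes v_\alpha,\qquad\nu_\alpha>0,\]
has at most $JR$ terms. The function $\varphi(x)=\|\Psi(x)\|^2=\sum_\alpha\nu_\alpha\|u_\alpha(x)\|^2$ is a probability density with respect to $\gamma_d$, and $\varphi\le\Delta$. In particular each $u_\alpha$ is bounded. Let $\Pi$ project onto the span of the $u_\alpha$. It fixes $\Psi$, and hence every $\chi_m$.

The matrix $H^j_{\alpha\beta}=\langle u_\alpha,x_ju_\beta\rangle$ is Hermitian. Define $\oa_j$ in the basis $u_\alpha$ by
\[(\oa_j)_{\alpha\beta}=\frac{\nu_\alpha}{\nu_\alpha+\nu_\beta}H^j_{\alpha\beta}.\]
Then $\oa_j+\oa_j^*=\Pi x_j\Pi$. Symmetrizing in $\alpha$ and $\beta$ gives
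\begin{equation}\label{fisher}
\|\oa_j\Psi\|^2=\sum_{\alpha,\beta}\frac{\nu_\alpha^2\nu_\beta}{(\nu_\alpha+\nu_\beta)^2}|H^j_{\alpha\beta}|^2=\frac{F_j}4,
\qquad\text{where }F_j=\sum_{\alpha,\beta}\frac{2\nu_\alpha\nu_\beta}{\nu_\alpha+\nu_\beta}|H^j_{\alpha\beta}|^2.
\end{equation}

We now bound $F_j$ by information. Let $\omega(x)=\tr_{\mathcal K}\ket{\Psi(x)}\!\bra{\Psi(x)}$. In the basis $v_\alpha$, with expectations under $\gamma_d$,
\[\E\,\omega=\operatorname{diag}(\nu_\alpha),\qquad\E[x_j\,\omega]_{\alpha\beta}=\sqrt{\nu_\alpha\nu_\beta}\,H^j_{\beta\alpha}.\]
Draw a random vector $X$ with density $\varphi$, and prepare a system $V$ in the state $\omega(X)/\varphi(X)$. This system has dimension at most $JR$. For a fixed $j$, measure on $V$ the Hermitian observable with entries
\[\frac{2\sqrt{\nu_\alpha\nu_\beta}}{\nu_\alpha+\nu_\beta}H^j_{\beta\alpha},\]
and call the outcome $Y$. The two formulas for $\omega$, with the same symmetrization as in (\ref{fisher}), give $\E[X_jY]=F_j$ and $\E[Y^2]=F_j$.

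Apply (\ref{dv}) to the function $xy-y^2/2$. Take for $\mu$ the law of $(X_j,Y)$, and for $\mu'$ the product of $\gamma_1$ and the law of $Y$. Under $\mu'$ the exponential of this function has mean $1$. Together with data processing and the chain rule, this gives
\begin{align*}
F_j/2&\le D(X_j\|\gamma_1)+I(X_j:Y)\\
&\le D(X_j\|\gamma_1)+I(X_j:X_{<j}V)\\
&=D(X_j\|\gamma_1)+I(X_j:X_{<j})+I(X_j:V\,|\,X_{<j}).
\end{align*}
Summed over $j$, the first two terms give $D(X\|\gamma_d)\le\ln\Delta$. The third gives $I(X:V)\le\ln(JR)$. By (\ref{fisher}) we get $\sum_j\|\oa_j\Psi\|^2\le\frac12\ln(JR\Delta)$. Finally, $\|\oa_j\Psi\|^2=\frac1J\sum_m\|\oa_j\chi_m\|^2$.
\end{proof}

\subsection{The Trace Inequality}

In this subsection Bob holds a Gaussian matrix $G\in\R^{n\times n}$ and Charlie holds an independent Gaussian vector $h\in\R^n$.

\begin{defn}[Words]
A \emph{word} of length $L$ is a product $W=W_L\cdots W_1$ of bounded functions whose values are operators on $\cA\cB\cC\cQ$. Each letter $W_t$ is of one of three kinds.
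\begin{itemize}
\item A \emph{$B$-letter} depends only on $G$. It acts on $\cB$ and on a fixed set of $q_t\ge0$ qubits of $\cQ$.
\item A \emph{$C$-letter} depends only on $h$. It acts on $\cC$ and on a fixed set of $q_t\ge0$ qubits of $\cQ$.
\item An \emph{$A$-letter} is constant and acts on $\cA\cQ$.
\end{itemize}
The \emph{width} of the word is the sum of the $q_t$ over its $B$-letters and $C$-letters. The word is \emph{normalized} if $\|W_t\cdots W_1\|_2=\|W_L\cdots W_{t+1}\|_2=1$ for all $t,G,h$.
\end{defn}

The following observation is where purity enters.

\begin{lem}\label{norm}
Let $U,U'$ be words with unitary letters, and let $\rho$ be an initial state of purity at most $k$. Then $U(N\rho)U'=\theta W$, where $0<\theta\le2^{k/2}$ is a number and $W$ is a normalized word. It has the same width as $UU'$ and three more letters.
\end{lem}
\begin{proof}
Put $\theta=\|N\rho\|_2$. Write $N\rho/\theta$ as a tensor product of operators on $\cA\cQ$, on $\cB$ and on $\cC$, each with $\|\cdot\|_2=1$. Insert these as three consecutive letters, none of which adds to the width. Every prefix and every suffix of the resulting word is a tensor product of some of these factors, multiplied by unitaries on the left and right.
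\end{proof}

\begin{theorem}\label{trace}
Let $W$ be a normalized word of length $L$ and width $q$. Let $f(G)$ and $g(h)$ be probability densities with respect to Gaussian measure, both at most $\Delta$. Let $M_1,\ldots,M_n$ be operators on $\cA\cQ$ with $\sum_iM_iM_i^*\le I$ and $\sum_iM_i^*M_i\le I$. Then
\[\Big|\sum_{i,j}\E\big[f(G)g(h)\,G_{ij}h_j\,\tau(WM_i)\big]\Big|\le5(L+1)\ln\big(2(L+1)4^q\Delta\big).\]
\end{theorem}

The right side does not depend on $n$ or on the sizes of the registers.

\begin{proof}
Call the sum $\Phi$, and call the logarithm on the right side $\kappa$.

\medskip\noindent\emph{Step 1: The two halves.} We work in the Hilbert space of matrix functions of $(G,h)$, with inner product $\langle X,Y\rangle=\E\,\tau(X^*Y)$. It factors as $\cX_B\otimes\cX_C\otimes\mathcal M$. Here $\cX_B$ consists of the functions of $G$ whose values are operators on $\cB$. The space $\cX_C$ is defined likewise from $h$ and $\cC$, and $\mathcal M$ consists of the operators on $\cA\cQ$. For $0\le t\le L$ put
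\[\psi_t=\sqrt{fg}\;W_t\cdots W_1,\qquad\phi_t=\sqrt{fg}\;(W_L\cdots W_{t+1})^*.\]
These are unit vectors because $W$ is normalized. We let each letter act by multiplication from the left, so that
\begin{equation}\label{move}
\psi_t=W_t\psi_{t-1},\qquad\phi_{t-1}=W_t^*\phi_t.
\end{equation}
Let $\om_i$ be multiplication by $M_i$ \emph{from the right}. It acts only on the factor $\mathcal M$, and it commutes with every letter. Its adjoint is multiplication by $M_i^*$ from the right. By assumption, every vector $\chi$ satisfies
\begin{equation}\label{rowcol}
\sum_i\|\om_i\chi\|^2\le\|\chi\|^2,\qquad\sum_i\|\om_i^*\chi\|^2\le\|\chi\|^2.
\end{equation}

\medskip\noindent\emph{Step 2: Lowering operators.} A $B$-letter is a sum of $4^{q_t}$ terms, each a function of $G$ acting on $\cB$ tensored with a fixed matrix unit on $\cQ$. Expanding all $B$-letters shows that $\psi_t$ and $\phi_t$ have Schmidt rank at most $4^q$ between $\cX_B$ and the other two factors. For fixed $G$, their squared norm is $f(G)\le\Delta$.

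Apply Lemma \ref{lower} to these $2(L+1)$ vectors. We get a projection $\Pi_B$ and operators $\ob_{ij}$ on $\cX_B$ with $\Pi_BG_{ij}\Pi_B=\ob_{ij}+\ob_{ij}^*$. In the same way we get $\Pi_C$ and $\oc_j$ on $\cX_C$ with $\Pi_Ch_j\Pi_C=\oc_j+\oc_j^*$. Define
\[\beta(\chi)^2=\sum_{i,j}\|\ob_{ij}\chi\|^2,\qquad\zeta(\chi)^2=\sum_j\|\oc_j\chi\|^2,\]
\[E_t=\beta(\psi_t)^2+\beta(\phi_t)^2+\zeta(\psi_t)^2+\zeta(\phi_t)^2.\]
The two applications of the lemma give
\begin{equation}\label{energy}
\sum_{t=0}^LE_t\le2(L+1)\kappa.
\end{equation}

For families of operators $X_{ij}$ on $\cX_B$ and $Y_j$ on $\cX_C$, write
\[\{X,Y\}_t=\sum_{i,j}\langle\phi_t,\ \om_iX_{ij}Y_j\,\psi_t\rangle.\]
We also allow $X_{ij}=G_{ij}$ and $Y_j=h_j$. This causes no domain problems, since $\Pi_B$ and $\Pi_C$ project onto bounded functions. We have $\Phi=\{G,h\}_t$ for every $t$. The projection $\Pi_B$ fixes $\psi_t$ and $\phi_t$, and commutes with $\om_i$ and $Y_j$. Inserting it on both sides of $G_{ij}$, and arguing likewise with $\Pi_C$, we find
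\begin{equation}\label{split}
\{G,Y\}_t=\{\ob,Y\}_t+\{\ob^*,Y\}_t,\qquad\{X,h\}_t=\{X,\oc\}_t+\{X,\oc^*\}_t.
\end{equation}

\medskip\noindent\emph{Step 3: The mixed terms are small at every cut.} By Cauchy--Schwarz over the pairs $(i,j)$, and by (\ref{rowcol}),
\begin{align*}
|\{\ob^*,\oc\}_t|&=\Big|\sum_{i,j}\langle\ob_{ij}\phi_t,\ \om_i\oc_j\psi_t\rangle\Big|\le\beta(\phi_t)\zeta(\psi_t),\\
|\{\ob,\oc^*\}_t|&=\Big|\sum_{i,j}\langle\om_i^*\oc_j\phi_t,\ \ob_{ij}\psi_t\rangle\Big|\le\zeta(\phi_t)\beta(\psi_t).
\end{align*}
In both lines we have placed $\om_i$ on the same side as $\oc_j$. Each side then carries both indices, so no factor of $n$ appears. Hence
\begin{equation}\label{mixed}
|\{\ob^*,\oc\}_t|+|\{\ob,\oc^*\}_t|\le E_t/2.
\end{equation}

\medskip\noindent\emph{Step 4: The term $\{\ob,\oc\}_t$ changes slowly.} Suppose that $W_t$ is a $B$-letter or an $A$-letter. Then it commutes with $\om_i$, with $G_{ij}$ and with $\oc_j$. By (\ref{move}) we get $\{G,\oc\}_t=\{G,\oc\}_{t-1}$. By (\ref{split}) this says that
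\[\{\ob,\oc\}_t-\{\ob,\oc\}_{t-1}=\{\ob^*,\oc\}_{t-1}-\{\ob^*,\oc\}_t.\]
If $W_t$ is a $C$-letter, then $\{\ob,h\}_t=\{\ob,h\}_{t-1}$ for the same reason, and so
\[\{\ob,\oc\}_t-\{\ob,\oc\}_{t-1}=\{\ob,\oc^*\}_{t-1}-\{\ob,\oc^*\}_t.\]
In either case the change is at most $(E_{t-1}+E_t)/2$ by (\ref{mixed}). Therefore
\begin{equation}\label{drift}
|\{\ob,\oc\}_L-\{\ob,\oc\}_0|\le\sum_{t=0}^LE_t.
\end{equation}

\medskip\noindent\emph{Step 5: The two ends.} The vector $\psi_0=\phi_L=\sqrt fI\otimes\sqrt gI\otimes I$ is a product vector. Let $\Pi_0$ be the rank-one projection of $\cX_C$ onto the unit vector $\sqrt gI$. It fixes $\psi_0$, and $\|\Pi_0\oc_j^*\|=\|\oc_j\Pi_0\|=\|\oc_j\psi_0\|$. So every unit vector $\chi$ satisfies $\sum_j\|\Pi_0\oc_j^*\chi\|^2\le\zeta(\psi_0)^2=\zeta(\phi_L)^2$. As in Step 3,
\begin{align*}
|\{\ob,\oc\}_0|&=\Big|\sum_{i,j}\langle\om_i^*\Pi_0\oc_j^*\phi_0,\ \ob_{ij}\psi_0\rangle\Big|\le\zeta(\psi_0)\beta(\psi_0)\le E_0/2,\\
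|\{\ob^*,\oc^*\}_L|&=\Big|\sum_{i,j}\langle\ob_{ij}\phi_L,\ \om_i\Pi_0\oc_j^*\psi_L\rangle\Big|\le\beta(\phi_L)\zeta(\phi_L)\le E_L/2.
\end{align*}

By (\ref{split}),
\[\Phi=\{\ob,\oc\}_L+\{\ob^*,\oc\}_L+\{\ob,\oc^*\}_L+\{\ob^*,\oc^*\}_L.\]
Combining Step 5 with (\ref{mixed}) and (\ref{drift}) gives $|\Phi|\le E_0/2+\sum_tE_t+E_L\le\frac52\sum_tE_t$. Now (\ref{energy}) finishes the proof.
\end{proof}

\section{From the Linear Coefficient to the Advantage}

Theorem \ref{trace} concerns independent inputs, for which $a^TBc$ is of order $n^{-1/2}$. In this section we reach the values $\pm1$. The results here hold for all protocols, whatever their purity.

\begin{lem}\label{poly}
Let $n\ge2^{20}$, and let $P$ be the profile of a protocol of cost $\ell\le\sqrt n$. There is a real polynomial $\tilde P$ of degree at most $D=\ell+20$ with $|P-\tilde P|\le n^{-4}$ on $[-1,1]$.
\end{lem}
\begin{proof}
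It suffices to treat a fixed value of the coins and then average. Fix also a transcript, of length $b$. Expand every step in matrix units on the qubits of $\cQ$ that it touches. The product of all steps becomes a sum of at most $4^{\ell-b}$ terms $A_\alpha(a)\otimes B_\alpha(B)\otimes C_\alpha(c)\otimes Q_\alpha$, in which every factor is a contraction. The initial state is a product state, and the measurement acts on $\cA\cQ$. So the acceptance probability is a sum of at most $16^{\ell-b}$ products $e(a)f(B)g(c)$ of complex functions bounded by $1$. The indicator of the transcript is also such a product. By Kraft's inequality, $p$ is a sum of at most $16^\ell$ products of this form.

Consider one product, and let $F(w)=\E_B[f(B)g(B^Tw)]$. The expectation of the product under $\mu_t$ is $\E[e(a)F(w)]$, which is given by (\ref{funk}). We have $F_d(w)=\E_B[f(B)g_d(B^Tw)]$. So Cauchy--Schwarz and (\ref{schur}) give
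\[|\E_w[e_d(w)F_d(w)]|\le\|e_d\|_{L^2}\|g_d\|_{L^2}/\sqrt{\dim S_d}.\]
Since $\sum_d\|e_d\|_{L^2}\|g_d\|_{L^2}\le1$, the terms of (\ref{funk}) with $d>D$ contribute at most $(\dim S_D)^{-1/2}$.

We have $D\le n^{3/5}$, and hence $\dim S_D\ge(n/D)^D\ge n^{2D/5}$. Dropping these terms in all products changes $P$ by at most $16^\ell n^{-(\ell+20)/5}\le n^{-4}$. Let $\tilde P$ be the real part of what remains.
\end{proof}

\begin{defn}[Restrictions]
Let $\cP$ be a protocol in dimension $n$, let $0<\delta\le1$, and let $|u|\le1-\delta$. Fix $y,z\in\R^2$ with $|y|^2=|z|^2=1-\delta$ and $y^Tz=u$. The \emph{restriction} $\cP_{u,\delta}$ is the following protocol in dimension $n-2$. On input $(a',B',c')$ the players draw public uniform $R,S\in O_n$ and run $\cP$ on
\[a=R\,(y,\sqrt\delta\,a'),\qquad B=R\,(I_2\oplus B')\,S^T,\qquad c=S\,(z,\sqrt\delta\,c').\]
\end{defn}

A restriction has the same parameters $\ell,r,s,k$ as $\cP$. It inherits the properties of being Alice-last, of being plain, and of having a $\Lambda$-Lipschitz player.

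For every fixed input, $R$ and $B$ are independent and uniform, and $(a,Bc)$ is the image under $R$ of a fixed pair of unit vectors. So $(a,B,c)$ has distribution $\mu_t$ with $t=u+\delta\,a'^TB'c'$. The restriction therefore accepts with probability
\begin{equation}\label{restr}
P\big(u+\delta\,a'^TB'c'\big).
\end{equation}

\begin{lem}\label{reduce}
Let $n\ge2^{20}$, and let $\cP$ have cost $\ell$. If every restriction satisfies $|\lambda(\cP_{u,\delta})|\le\eta$, then
\[\adv(\cP)\le K\big(\eta\log n+\ell/\sqrt n\big).\]
\end{lem}
\begin{proof}
We may assume that $\ell\le\sqrt n$. Take $\tilde P$ and $D\le21\ell$ from Lemma \ref{poly}. Note that $|\tilde P|\le2$ on $[-1,1]$.

Let $t_m$ be one coordinate of a uniform point of $S^{m-1}$. Its density is proportional to $(1-t^2)^{(m-3)/2}$. Integration by parts shows that $m\,\E[t_mF(t_m)]=\E[F'(t_{m+2})]$ for every polynomial $F$. (The constant is found by taking $F(t)=t$.) Define the smoothed profile $F_\delta(u)=\E\,\tilde P(u+\delta t_n)$. Then
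\[\delta F_\delta'(u)=(n-2)\,\E\big[t_{n-2}\,\tilde P(u+\delta t_{n-2})\big].\]
By (\ref{restr}), the right side with $P$ in place of $\tilde P$ is exactly $\lambda(\cP_{u,\delta})$. Hence
\begin{equation}\label{slope}
\delta\,|F_\delta'(u)|\le\eta+n^{-3}\qquad\text{for }|u|\le1-\delta.
\end{equation}

For $j\ge0$ put $u_j=1-2^{-j}$ and $\delta_j=2^{-j-2}$, so that $u_{j+1}-u_j=2\delta_j$. If $u\in[u_j,u_{j+1}]$ and $|t|\le1$, then $|u+\delta_jt|\le1-\delta_j$. At such points Bernstein's inequality gives $|\tilde P'|\le2D/\sqrt{\delta_j}$. Since $\E|t_n|\le n^{-1/2}$, it follows that $|F_{\delta_j}(u)-\tilde P(u)|\le2D\sqrt{\delta_j/n}$. With (\ref{slope}) we obtain
\[|\tilde P(u_{j+1})-\tilde P(u_j)|\le2(\eta+n^{-3})+4D\sqrt{\delta_j/n}.\]
Sum this over $0\le j<J=\lceil\log n\rceil$. The last terms form a geometric series. For the remaining interval, Markov's inequality gives $|\tilde P(1)-\tilde P(u_J)|\le2D^2/n\le K\ell/\sqrt n$. So $|\tilde P(1)-\tilde P(0)|\le K(\eta\log n+\ell/\sqrt n)$.

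The same argument with the points $-u_j$ bounds $|\tilde P(-1)-\tilde P(0)|$. Passing from $\tilde P$ back to $P$ costs $2n^{-4}$.
\end{proof}

\section{The Lower Bounds}

\subsection{Alice-last Protocols}

\begin{theorem}\label{main}
Let $\cP$ be an Alice-last protocol with cost $\ell$, purity $k$ and $r$ quantum steps, in which Alice writes at most $s$ classical bits. Then
\[\adv(\cP)\le K\,(r+1)\,\ell\,\sqrt{\frac{(s+1)\,2^k}{n}}\;\log n.\]
\end{theorem}
\begin{proof}
The statement is trivial for $n<2^{20}$ if $K$ is large enough. Restrictions stay in the same class of protocols. So by Lemma \ref{reduce} it suffices to show, in every dimension $n$, that
\begin{equation}\label{goal}
|\lambda(\cP)|\le K(r+1)\,\ell\,\sqrt{(s+1)2^k/n}.
\end{equation}
Since $\lambda$ is linear in $p$, we may fix the coins. Generate $a,B,c$ from independent Gaussians $x,G,h$ as in Fact \ref{polar}. Then $\E[x^TGh\cdot p]=\sigma_n^2\sigma_n'\,\E[a^TBc\cdot p]$, and so
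\begin{equation}\label{gauss}
|\lambda(\cP)|\le\frac{3^{3/2}}{\sqrt n}\,\big|\E[x^TGh\cdot p]\big|.
\end{equation}

\emph{One transcript.} The triples $(x,G,h)$ that produce a transcript $\pi$ form a box $X_\pi\times Y_\pi\times Z_\pi$. Let $w_\pi$ be the measure of the box, and let $\alpha_\pi$ be the measure of $X_\pi$. We ignore boxes of measure $0$. On a box, the acceptance probability is
\[\tr\big(T\rho T^*M(a)\big)=\tau\big(T(N\rho)T^*M(a)\big),\]
where $T$ is the product of the steps. Because $\cP$ is Alice-last, $T$ does not depend on $a$. It is therefore a word with unitary letters. By Lemma \ref{norm}, $T(N\rho)T^*=\theta W$ with $\theta\le2^{k/2}$, where $W$ is normalized, has length at most $2r+3$, and has width at most $2\ell$.

Let $f$ and $g$ be the indicators of $Y_\pi$ and $Z_\pi$, scaled to have mean $1$. Both are at most $1/w_\pi$. Define the Hermitian operators $M_i=\E[x_iM(a)\,|\,x\in X_\pi]$. The box contributes
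\[w_\pi\,\theta\sum_{i,j}\E\big[fg\,G_{ij}h_j\,\tau(WM_i)\big]\]
to $\E[x^TGh\cdot p]$.

We claim that $\|\sum_iM_i^2\|^{1/2}\le1+\sqrt{2\ln(1/\alpha_\pi)}$. Let $v$ be a unit vector, let $v_i=M_iv$, and let $\sigma^2=\sum_i\|v_i\|^2$. The function $x\mapsto\|\sum_ix_iv_i\|$ is $\sigma$-Lipschitz and has mean at most $\sigma$. By Fact \ref{conc},
\[\sigma^2=\E\Big[\Big\langle\sum_ix_iv_i,\ M(a)v\Big\rangle\,\Big|\,X_\pi\Big]\le\E\Big[\Big\|\sum_ix_iv_i\Big\|\,\Big|\,X_\pi\Big]\le\sigma\Big(1+\sqrt{2\ln(1/\alpha_\pi)}\Big).\]
This proves the claim. Rescale the $M_i$ and apply Theorem \ref{trace}. Using $r\le\ell$ and summing over the boxes, we get
\begin{equation}\label{boxes}
\big|\E[x^TGh\cdot p]\big|\le K(r+1)2^{k/2}\sum_\pi w_\pi\Big(1+\sqrt{2\ln(1/\alpha_\pi)}\Big)\big(\ell+\ln(1/w_\pi)\big).
\end{equation}

\emph{Summing over transcripts.} Regard $\pi$ as random with probabilities $w_\pi$. There are at most $2^\ell$ transcripts, so $\E[1/w_\pi]\le2^\ell$. Hence $\ln(1/w_\pi)$ exceeds $\ell\ln2+y$ with probability at most $e^{-y}$. This gives $\E[\ln^2(1/w_\pi)]\le K\ell^2$.

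Next, $\E[1/\alpha_\pi]$ is the sum of the measures of the sets $Y_\pi\times Z_\pi$. A fixed pair $(G,h)$ lies in at most $2^s$ of these sets, because Alice's bits then determine the transcript. So $\E[1/\alpha_\pi]\le2^s$, and Jensen's inequality gives $\E[\ln(1/\alpha_\pi)]\le s$.

By Cauchy--Schwarz, the sum in (\ref{boxes}) is at most $K\ell\sqrt{s+1}$. Together with (\ref{gauss}) this proves (\ref{goal}).
\end{proof}

\begin{corollary}\label{cost}
An Alice-last protocol of purity $k$ that solves $aBc$ with error $1/3$ has cost
\[\ell=\Omega\Big(\big(n/(2^k\log^2n)\big)^{1/5}\Big).\]
If Alice writes no classical bits, the exponent improves to $1/4$, and moreover $\ell=\Omega\big(\sqrt{n/2^k}/((r+1)\log n)\big)$.
\end{corollary}
\begin{proof}
Use $\adv(\cP)\ge1/3$ and $r,s\le\ell$ in Theorem \ref{main}.
\end{proof}

\begin{remark}
In \cite{KLclean} a protocol with bias $\epsilon$ is charged $\ell/\epsilon^2$. Such a protocol has advantage at least $2\epsilon$. Theorem \ref{main} thus gives all bounds of Corollary \ref{cost} for this charge as well.
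\end{remark}

We can also remove Alice altogether. In the \emph{sign problem}, Bob and Charlie hold independent uniform $B$ and $c$. They must output an index $i$ and a sign $\varepsilon$ with $\varepsilon(Bc)_i>0$. This is a relative of the heavy output task used in the experiment \cite{KGD}.

With $\lceil\log n\rceil+1$ clean qubits, one message suffices. Charlie sends $(\ket0\ket u+\ket1\ket c)/\sqrt2$, where all entries of $u$ are $n^{-1/2}$. Bob applies $B$ controlled on the first qubit, applies a Hadamard gate to that qubit, and measures. The outcome $(\varepsilon,i)$ has probability $(n^{-1/2}+\varepsilon(Bc)_i)^2/4$. The success probability is therefore
\[\frac12+\frac{\E\|Bc\|_1}{2\sqrt n}\ge\frac12+\frac1{\sqrt{2\pi}}>0.89.\]

\begin{corollary}\label{two}
Consider any protocol as in Definition \ref{model} between Bob and Charlie alone, with cost $\ell$, purity $k$ and $r$ quantum steps. Let its output come from a measurement of $\cQ$ that depends only on the coins and the transcript. Then it solves the sign problem with probability at most
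\[\frac12+K(r+1)\,\ell\,\sqrt{2^k/n}\,\log n.\]
\end{corollary}
\begin{proof}
Add Alice. She performs the measurement and accepts if $\varepsilon a_i>0$. This gives an Alice-last protocol with $s=0$. If the original protocol succeeds with probability $1/2+\epsilon$, then $P(1)=1/2+\epsilon$ and $P(-1)\le1/2-\epsilon$. Now apply Theorem \ref{main}.
\end{proof}

\subsection{Free Interaction with One Lipschitz Player}

We now allow all three players to use their inputs in any number of steps. Two of them may still do so arbitrarily.

\begin{theorem}\label{lip}
Let $\cP$ be a plain protocol with cost $\ell$, purity $k$ and $r\ge1$ steps. Suppose that one of the three players is $\Lambda$-Lipschitz, where $\Lambda\ge1$. Then
\[\adv(\cP)\le K\Lambda\,r^2\ell\,\sqrt{2^k/n}\,\log n.\]
In particular, error $1/3$ requires $\ell=\Omega\big((n/(2^k\Lambda^2\log^2n))^{1/6}\big)$.
\end{theorem}
\begin{proof}
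As before, by Lemma \ref{reduce} it suffices to prove $|\lambda(\cP)|\le K\Lambda r^2\ell\sqrt{2^k/n}$ for fixed coins. The final measurement corresponds to a fixed reflection $Z$ on $\cQ$, and
\[p=\tfrac12+\tfrac12\,\tau\big(Z\,T(N\rho)T^*\big).\]
The unitaries of the Lipschitz player, and their adjoints, occur at most $2r$ times in this product. They are differentiable almost everywhere. Let $\partial$ be a directional derivative in that player's input. By the product rule and cyclicity of the trace,
\begin{equation}\label{leibniz}
\partial p=\tfrac12\sum_U\tau\big(W^U\,\partial U\big).
\end{equation}
Here $U$ runs over those occurrences, and $W^U$ is the product of all other factors in cyclic order. It consists of unitaries and one factor $N\rho$.

\medskip\noindent\underline{Case 1: Alice is Lipschitz.}
Let $\nabla_i$ be the $i$-th component of the gradient along the sphere. Integration by parts gives $(n-1)\E[a_iF]=\E[\nabla_iF]$ for Lipschitz $F$. Hence
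\[\lambda(\cP)=\frac n{2(n-1)}\sum_U\E_a\sum_i\E_{B,c}\big[(Bc)_i\,\tau(W^U\nabla_iU)\big].\]
Fix $a$ and $U$. Alice's unitaries and $Z$ are now $A$-letters. By Lemma \ref{norm}, $W^U$ is a number at most $2^{k/2}$ times a normalized word of length at most $2r+3$ and width at most $2\ell$.

We have $\|\nabla_iU\|\le\Lambda$ for every $i$. So the operators $M_i=\nabla_iU/(\Lambda\sqrt n)$ satisfy the assumptions of Theorem \ref{trace}. By Fact \ref{polar}, replacing $(Bc)_i$ by $(Gh)_i$ multiplies the expectation by $\sigma_n\sigma_n'\ge n/3$. Theorem \ref{trace} with $f=g=1$ now gives
\[|\lambda(\cP)|\le2r\cdot\frac3n\cdot\Lambda\sqrt n\cdot2^{k/2}\cdot Kr\ell,\]
as required.

\medskip\noindent\underline{Case 2: Charlie is Lipschitz.}
Since $a^TBc=c^TB^Ta$ and the measurement acts only on $\cQ$, this is Case 1 with the names of Alice and Charlie exchanged.

\medskip\noindent\underline{Case 3: Bob is Lipschitz.}
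For $i<j$ let $E_{ij}$ be the matrix with $1$ in position $(i,j)$, $-1$ in position $(j,i)$, and zeros elsewhere. Let $\partial_{ij}$ be the derivative along $y\mapsto e^{yE_{ij}}B$ at $y=0$. Since $\sum_{i<j}E_{ij}^2=-(n-1)I$, integration by parts on $O_n$ gives
\[(n-1)\,\E[a^TBc\cdot p]=\E\sum_{i<j}\xi_{ij}\,\partial_{ij}p,\qquad\text{where }\xi_{ij}=a^TE_{ij}Bc.\]
We have $\|W^U\|_2\le2^{k/2}$. By (\ref{leibniz}) and Cauchy--Schwarz, the right side is at most $\frac122^{k/2}\sum_U\E\|\sum_{i<j}\xi_{ij}\partial_{ij}U\|_2$ in absolute value.

Fix $B$. Over the choice of $a$ and $c$, the $\xi_{ij}$ are centered and uncorrelated, with variance $2/n^2$. Let $g_{ij}$ be independent standard Gaussians. Then
\[\E\Big\|\sum_{i<j}\xi_{ij}\partial_{ij}U\Big\|_2^2=\frac2{n^2}\,\E\Big\|\sum_{i<j}g_{ij}\partial_{ij}U\Big\|_2^2\le\frac{2\Lambda^2}{n^2}\,\E\Big\|\sum_{i<j}g_{ij}E_{ij}\Big\|^2\le\frac{K\Lambda^2}n.\]
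The last step uses that an antisymmetric Gaussian matrix has expected squared operator norm $O(n)$. So $|\lambda(\cP)|\le K\Lambda r\sqrt{2^k/n}$.
\end{proof}

\section{Conclusion}

For Alice-last protocols, the number of clean qubits needed for $aBc$ has a sharp threshold. With $\log n+O(1)$ clean qubits the cost is $O(\log n)$. With $(1-\delta)\log n$ clean qubits, for any fixed $\delta>0$, it is $n^{\Omega(\delta)}$. In the same model $ABC$ has cost $O(\log n)$ with one clean qubit. So the two problems place very different demands on quantum storage.

There is also a consequence for data streams. Suppose that an algorithm has $S$ qubits of memory with initial purity $k$. It updates them unitarily during $m$ passes over $c$ and $B$. Afterwards it reads $a$, and from then on it may use any operations and any amount of clean memory. This gives an Alice-last protocol with $r=2m$, $\ell=2mS$ and $s=0$. By Corollary \ref{cost}, deciding $aBc$ with error $1/3$ requires
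\[S=\Omega\left(\frac{\sqrt{n/2^k}}{m^2\log n}\right).\]
For constant $k$ and $m$ this is within a factor $O(\log^2n)$ of the space used by the classical one-pass algorithm in \cite{KLabc}.

\section{Open Problems}

\begin{enumerate}
\item Prove a polynomial lower bound for $aBc$ with one clean qubit when all three players interact freely and none is Lipschitz. Our results do not cover this case. By Lemma \ref{reduce} it is enough to bound the linear coefficient. Our proofs need to attribute one player's influence to single positions in the trace, and encodings such as locally decodable codes may prevent this. The recent results on unitary synthesis \cite{NSY,OAI} suggest that the power of such encodings should not be underestimated.
\item Remove the factor $r+1$ from Theorem \ref{main}. For constant purity and $s=0$ this would give the bound $\tilde\Theta(\sqrt n)$ for any number of rounds.
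\item Extend Theorem \ref{main} to many runs, each chosen adaptively from the measurement outcomes of the earlier ones.
\item Determine the tradeoff between cost and purity at constant error, for $k$ between $1$ and $\log n$.
\end{enumerate}

\end{document}
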